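# Equilibrium selection at finite noise in three-player games on the triangular lattice

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study the log-linear dynamics of symmetric two-strategy three-player games on the triangular lattice in which a homogeneous Nash configuration competes with three periodic ones. The noise level is fixed and need not be small. For payoffs satisfying either of two opposite pairs of inequalities, we determine at every noise level which configuration is locally more frequent in periodic Gibbs states. We then consider games close to the one equivalent to the Baxter–Wu model. For every noise level below the critical one, and all payoffs in a neighborhood depending on that level, we find all periodic phases. There is one phase on one side of a surface in the payoff space, three on the other side, and four on the surface. We compute the slope of this surface at the Baxter–Wu game in closed form. It follows that a unique stochastically stable configuration can lose to its competitors at intermediate noise.

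## 1 Introduction

A large population of agents who respond to their neighbors can often settle on several conventions. In a spatial game these are the Nash configurations, and the problem of equilibrium selection is to say which of them is seen in the long run when agents make mistakes. Foster and Young [1] proposed to let the probability of mistakes tend to zero in a fixed population. The configurations which survive are called **stochastically stable**. For potential games with the log-linear rule [2], the stationary state is a Gibbs state, so one can also let the population grow first.

Miękisz [3] compared the two limits for three-player games on the triangular lattice. In one class of these games, a homogeneous configuration $X^A$ competes with three translates of a periodic configuration $X^{ABB}$. The one with the larger potential is stochastically stable. If the potentials are equal, the theory of Bricmont and Slawny [4] shows that a large population chooses the one with cheaper excitations. Both criteria concern very low noise. They do not tell us how potential and excitations should be weighed against each other at a given noise level. At such levels the corresponding spin model has been studied by approximate renormalization [5] and by simulations [6].

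We address this question here. We first show that when the two criteria agree, the configuration they favor is locally more frequent at every noise level. Both criteria are silent for the **parity game**, which is the Baxter–Wu model [7]. Our main result describes all periodic phases of all games sufficiently close to the parity game, at any noise level below the critical one. These games need not be ferromagnetic, and in general no symmetry relates their competing phases. Nevertheless, the rate at which potential is traded for excitations can be found exactly, to first order in the distance from the parity game.

This rate involves two order parameters of the Baxter–Wu model, whose formulas are not new. They were conjectured by Baxter, Sykes and Watts [8] and related to the eight-vertex model by Baxter and Enting [9]. There they were derived from corner transfer matrices [10] and difference equations [11], under assumptions about infinite matrices. We need them in the whole ordered region, so we include proofs built on the same ideas.

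We also use the known equivalence of the Baxter–Wu model with a loop model (see [12]), whose monotonicity was found in [13], and the sharpness method of [14]. The passage from mixing to a cluster expansion follows Ott [15] and uses a recursion of Martinelli and Olivieri [16], see also [17]. On this expansion we build Zahradník's version [18] of the Pirogov–Sinai theory [19], in a situation where contour weights are not small.

Section 2 defines the games. Section 3 states the results and proves the first of them. Sections 4 and 5 develop a percolation representation and its perturbations. The phase diagram is obtained in Section 6 and the exact formulas in Section 7. Section 8 is a summary.

## 2 Spatial three-player games

Players occupy a finite part $\Lambda$ of the triangular lattice $\mathbb T$. Each chooses $A$ or $B$ and plays one game on every elementary triangle of $\Lambda$ containing him. Up to terms which do not affect choices, a symmetric game is given by three numbers. Against the pairs $AA$, $AB$, $BB$, the strategy $A$ earns $a,0,0$ and the strategy $B$ earns $0,b,c$.

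Under the **log-linear rule**, a randomly chosen player adopts a strategy with probability proportional to $e^{\beta\nu}$, where $\nu$ is his total payoff from it. The noise level is $1/\beta$. The stationary state is [3]

$$\mu^\beta_\Lambda(X)\propto\exp\Big(\beta\sum_{\triangle\subset\Lambda}\rho(X_\triangle)\Big),$$

where the potential $\rho$ equals $a,\,0,\,b,\,b+c$ on triangles with $0,1,2,3$ players using $B$.

Let $\mathbb T_0,\mathbb T_1,\mathbb T_2$ be the three sublattices. In $X^A$ everybody plays $A$. In $X^{ABB}$ one sublattice plays $A$ and the other two play $B$. Both are Nash configurations if $a,b>0>c$.

**Definition.** A **phase** is an extreme point of the set of periodic infinite-volume Gibbs states of $\beta\rho$.

Put $\sigma_i=1$ for $A$ and $\sigma_i=-1$ for $B$. Then

$$\beta\rho=K(1+\sigma_i\sigma_j\sigma_k)+h_1\mathbf 1_{AAA}+h_2\mathbf 1_{BBB},$$

$$K=\beta b/2,\qquad h_1=\beta(a-b),\qquad h_2=\beta(b+c).$$

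The parity game is the case $a=b=-c>0$, that is $h_1=h_2=0$. By the Griffiths inequalities, its states with plus boundary conditions converge to a state $\mu^+$ having all lattice symmetries. Reversing the spins on two sublattices gives three more Gibbs states, which we call the **flips** of $\mu^+$. For neighbors $i,j$ we set

$$M(K)=\mu^+(\sigma_i),\qquad P(K)=\mu^+(\sigma_i\sigma_j).$$

Finally, $K_c=\frac12\log(1+\sqrt2)$, so that $\sinh 2K_c=1$. For standard facts about Gibbs states and monotonic measures we refer to [20, 21].

## 3 Equilibrium selection at finite noise

Let $Y$ be a translate of $X^{ABB}$. A **$Y$-window** is a finite nonempty union of pairs of triangles, each pair sharing an edge whose ends both play $B$ in $Y$.

**Theorem 1.** *Let $a,b>0$ and suppose that the game is not the parity game. If $a\ge b$ and $b+c\le0$, then for every $\beta>0$, every periodic Gibbs state $\mu$ and every $Y$-window $R$,*

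$$\mu(X=X^A\text{ on }R)>\mu(X=Y\text{ on }R).$$

*If $a\le b$ and $b+c\ge 0$, the opposite strict inequality holds.*

For $a=b$ and $c<0$, the two cases are $a<|c|$ and $a>|c|$, as in the low-noise Theorem 4 of [3].

**Proof:** We use clusters of the kind introduced in [22]. We treat the first case. In the second, $A$ and $B$ exchange roles for the players outside $\mathbb T_0$.

Let $Y$ have $A$ on $\mathbb T_0$. Consider an edge not touching $\mathbb T_0$. Call it *inner* if both opposite corners play $A$, and *mixed* if exactly one does. For $0,1,2$ players using $B$ on the edge, its two triangles have total potential

$$(a+b)(1,0,1)+(a-b)(1,0,-1)\quad\text{(inner)},\qquad (a,\ b,\ 2b+c)\quad\text{(mixed)}.$$

An end of an inner edge belongs only to inner and mixed edges.

On every inner edge whose ends agree, place a bond with probability $1-e^{-\beta(a+b)}$. The bonds divide the ends of inner edges into clusters. In the joint weight, the term with $a+b$ is replaced by a constant factor per bond. The remaining terms do not increase with the number of $B$'s, so switching a cluster from $B$ to $A$ does not decrease the weight. Call a mixed edge *captive* if both its ends lie in one cluster. Every captive edge of the switched cluster contributes a factor $e^{\beta(a-2b-c)}>1$.

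We claim that there is no infinite $B$-cluster. In a box of side $n$, delete the bonds leaving the box and switch all $B$-clusters touching its boundary. Let $N$ count their captive edges. This map is at most $e^{O(n)}$-to-one, and it multiplies the weight by at least $e^{\beta(a-2b-c)N-O(n)}$. Hence $\mu(N)=O(n)$. By periodicity, infinite $B$-clusters almost surely have no captive edges.

On the other hand, any infinite $B$-cluster can be given a captive edge by a local change. Take a large box meeting it. In the box, put $A$ on $\mathbb T_0$ except at the center, $B$ elsewhere, and bonds on all inner edges. Delete the outgoing bonds which become inconsistent. This proves the claim.

If now $X=Y$ on $R$, switch the clusters meeting $R$. This is an injection into the event $\{X=X^A\text{ on }R\}$. It changes finitely many strategies, never decreases the weight, and increases it with positive probability. ∎

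When $a-b$ and $b+c$ have the same sign, potential and excitations pull in opposite directions. Our main theorem includes this case. For $K>K_c$ put

$$\kappa(K)=\frac{M(K)-P(K)}{M(K)+P(K)}.$$**Theorem 2.** *Let $I\subset(K_c,\infty)$ be compact. There are $\delta_I>0$ and a continuous function $h_*$ with*

$$h_*(K,h_2)=\kappa(K)\,h_2+o(h_2)\qquad(h_2\to0,\text{ uniformly on }I),$$

*such that the following holds for $K\in I$ and $|h_1|,|h_2|<\delta_I$.*

*(i) If $h_1>h_*$, there is exactly one phase.*

*(ii) If $h_1<h_*$, there are exactly three phases, translates of each other.*

*(iii) If $h_1=h_*$, there are exactly four phases, one of the first kind and three of the second.*

*As $(h_1,h_2)\to0$, the phase of the first kind tends to $\mu^+$ and those of the second kind tend to its flips.*

We say that $X^A$ is **selected** in case (i) and that $X^{ABB}$ is selected in case (ii). In both cases there is a single translation-invariant Gibbs state. Therefore the fraction of $A$-players under $\mu_\Lambda^\beta$ converges in probability along growing boxes. As $(h_1,h_2)\to0$, this limit approaches $\frac12+\frac12M$ in case (i) and $\frac12-\frac16M$ in case (ii).

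The next theorem makes the criterion explicit. Let $\Theta(z)=\prod_{n\ge1}\frac{1-z^n}{1+z^n}$.

**Theorem 3.** *The parity game has a unique Gibbs state for $0<K\le K_c$. For $K>K_c$, define $p\in(0,1)$ by*

$$\sinh 2K=\frac{\sum_{n\in\mathbb Z}p^{2n^2}}{\sum_{n\in\mathbb Z}p^{2(n+1/2)^2}}.\tag{1}$$

*Then*

$$M=\frac{\Theta(p^3)}{\Theta(p^6)},\qquad P=\frac{\Theta(p^3)^2}{\Theta(p^4)^2}.\tag{2}$$

*Moreover $0<\kappa<17-12\sqrt2$. The two bounds are approached as $K\to\infty$ and $K\downarrow K_c$ respectively.*

Theorems 2 and 3 immediately give the following.

**Corollary.** *Fix $b,\gamma>0$ and let $a=b+\gamma\epsilon$, $c=-b+\epsilon$ with small $\epsilon>0$. Then $X^A$ is the only stochastically stable configuration in any box.*

- *If $\gamma<17-12\sqrt2$, there is an interval of noise levels on which $X^{ABB}$ is selected for all sufficiently small $\epsilon$.*
- *If $\gamma\ge17-12\sqrt2$, then on any compact interval of positive noise levels with $K>K_c$, $X^A$ is selected for all sufficiently small $\epsilon$.*

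## 4 A percolation representation

The set $V=\mathbb T_0$ is itself a triangular lattice, and the points of $\mathbb T_1\cup\mathbb T_2$ are the centers of its faces. In Sections 4–6 we call them **sites** and **faces** respectively. Adjacency refers to $V$. We write $\Lambda_n(i)$ for the rhombus $i+[-n,n]^2$ in lattice coordinates, and $\Lambda_n=\Lambda_n(0)$. The boundary $\partial D$ consists of the sites of $D$ having a neighbor outside $D$. From now on $c,c_0$ denote positive constants.

Let $\chi_i=1$ if, around the site $i$, the three spins on $\mathbb T_1$ agree and the three spins on $\mathbb T_2$ agree. Otherwise let $\chi_i=0$. The six products of consecutive face spins sum to $\pm6$ in the first case and to $\pm2$ in the second. In the parity game, summing over $\sigma_i$ therefore gives a constant times

$$1+4\lambda\chi_i,\qquad\lambda=\sinh^22K.$$

Introduce $\omega_i\in\{0,1\}$ with weight $(4\lambda\chi_i)^{\omega_i}$. Call $i$ **open** if $\omega_i=1$ and **closed** otherwise. An open site has a **color** $g\in\{\pm\}^2$, the pair of spin values around it. Adjacent open sites share a face of each kind, so they have the same color.

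For finite $D\subset V$, let $\phi_D$ be the law of $\omega$ with all sites outside $D$ open, and $\phi^0_D$ the law with all of them closed. Given $\omega$, the colors of finite open clusters and the spins of faces with no open corner are independent and uniform. We need three properties.

*Monotonicity.* Every open site links its three faces in $\mathbb T_j$, for $j=1,2$. Let $n_j$ be the number of classes, under the links made by the other sites, which meet the three $\mathbb T_j$-faces around $i$. The conditional odds that $i$ is open are $4\lambda\,2^{2-n_1-n_2}$. They lie in $[\lambda/4,4\lambda]$ and increase with $\omega$. Thus our measures are monotonic, satisfy the FKG inequality, and increase with $\lambda$ and with the boundary condition.

*Duality.* Let $k,k^*$ count finite open and closed clusters, and let $F_m$ count faces with $m$ open corners. Euler's formula gives $k-k^*=(F_1-F_2)/6$.

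- If exactly $n$ sites are closed, the weight is $(4\lambda)^{-n}4^k2^{F_0}$, and $6n=3F_0+2F_1+F_2$.
- If exactly $n$ sites are open, the weight is $(4\lambda)^n4^k2^{-F_1-F_2-F_3}$, and $6n=F_1+2F_2+3F_3$.

These weights equal $\lambda^{\mp n}2^{k+k^*-(F_1+F_2)/2}$. Hence exchanging open and closed sites maps $\phi^0_D$ at $\lambda$ to $\phi_D$ at $1/\lambda$.

*Factorization.* The **holes** of a finite closed cluster $C$ are the finite components of $V\setminus C$. Finite open clusters correspond to holes. So the weight is a product, over closed clusters, of factors depending only on their shapes. In particular, open circuits decouple their interior from their exterior, and the odds at $i$ depend only on the closed clusters adjacent to $i$.

Let $C_i$ be the closed cluster of $i$, empty if $i$ is open.

**Lemma 1.** *If $\lambda>1$, then $\phi^0_{\Lambda_{2n}}(C_0\cap\partial\Lambda_n\ne\emptyset)=O(e^{-c_0n})$.*

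By monotonicity, the same bound holds for every $\phi_D$, and also after forcing any sites to be open.

**Proof:** By duality we must show that, for $\lambda<1$, the probability $\theta_n$ under $\phi_{\Lambda_{2n}}$ of an open path from $0$ to $\partial\Lambda_n$ decays exponentially.

First we show that $\theta_n\to0$. Consider the infinite-volume limit $\phi^0$ at $\lambda=1$. If it had an infinite open cluster, then by monotonicity and duality it would also have an infinite closed one. Both would be unique by the Burton–Keane theorem. Zhang's argument [21, Theorem 6.17] excludes this. It uses only the FKG inequality and symmetries exchanging the four sides of $\Lambda_n$. By convexity of the pressure, the two boundary conditions give the same limit for all but countably many $\lambda$. So for $\lambda<1$ both limits are dominated by $\phi^0$ at $1$, and $\theta_n\to 0$.

We now follow [14]. Theorem 1.1 there states that

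$$\mathrm{Var}f\le\sum_i\delta_i\,\mathrm{Cov}(f,\omega_i)$$

for a monotonic measure and an increasing $f$ with values in $[0,1]$. Here $\delta_i$ is the probability that a given algorithm computing $f$ reveals $\omega_i$.

Explore the open clusters of $\partial\Lambda_m$ in $\Lambda_n$, with $m$ uniform in $\{1,\dots,n\}$. A site is revealed only if it lies in $\partial\Lambda_m$ or has a neighbor joined to it. For $j\in\Lambda_n$ and $l\le n/2$, the probability that $j$ is joined to $\partial\Lambda_l(j)$ is at most $\theta_l$. Hence $\delta_i=O(\Sigma_n/n)$, where $\Sigma_n=\sum_{l<n}\theta_l$. This gives $\theta_n'\ge c\,n\theta_n/\Sigma_n$, locally uniformly in $\lambda$.

By Lemma 3.1 of [14], this inequality yields a threshold below which $\theta_n$ decays exponentially and above which its limit is positive. The threshold cannot be smaller than $1$. ∎

## 5 Perturbations of the percolation model

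We will use the cluster expansion [23] in the following form. Suppose that polymers are supported on connected sets in a graph of bounded degree, and that touching polymers exclude each other. Suppose that those with support $\gamma$ have total absolute weight at most $\epsilon\vartheta^{|\gamma|}$, where $\epsilon\le1$ and $\vartheta$ is small enough in terms of the degree. Then the logarithm of the partition function is an absolutely convergent sum over clusters of polymers. Clusters of total size at least $n$ through a given point contribute at most $\epsilon\,(O(\vartheta))^n$.

Let $t$ be a complex function of finite connected sets, with $t(\emptyset)=1$. With products running over closed clusters, put

$$\Xi_D(t)=\phi_D\Big(\prod_Ct(C)\Big),\qquad \langle F\rangle_{D,t}=\frac{\phi_D\big(F\prod_Ct(C)\big)}{\Xi_D(t)},$$

$$\|t\|^2=\sup_{D,i}\ \phi_D\big(\min\{1,|t(C_i)-1|\}\big).$$

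**Lemma 2.** *Let $\lambda>1$. There is $\eta>0$ such that, if $|t(C)|\le e^{\eta|C|}$ for all $C$ and $\|t\|$ is small enough, then $\Xi_D(t)\ne0$ for all finite $D$ and the following holds. All constants depend only on $\lambda$.*

*(a) If $t$ is translation invariant, then*

$$\log\Xi_D(t)=\psi(t)|D|+O(\|t\|\,|\partial D|),\qquad \psi(t)=O(\|t\|).$$

*(b) Suppose that $|F|\le1$ and that $F$ is determined by the clusters $C_i$ of a connected set of $m$ sites. Then $\langle F\rangle_{D,t}$ converges as $D\uparrow V$, and*

$$\langle F\rangle_{D,t}=O\big(e^{c_0m/4}\,\phi_D(|F|)^{1/2}\big).$$

**Proof:** *Step 1: a dynamics which forgets its past.* Run the heat-bath dynamics of $\omega$ with rate-one Poisson clocks and uniform marks. Processes driven by the same clocks and marks stay ordered. In a box, the *upper* process starts open and has an open exterior. The *lower* process starts closed and has a closed exterior. In both, sites of the box outside $D$ are kept open.

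Let $d_n$ be the supremum over $D$ of the probability that the two processes in $\Lambda_n$ differ at $0$ at time $n$. It is nonincreasing in $n$.

The two stationary laws in $\Lambda_l$ give expectations of $\omega_0$ which differ by $O(e^{-cl})$. Indeed, under the lower law reveal the closed sites joined to the exterior. By Lemma 1 they include $0$ with probability $O(e^{-cl})$. The unrevealed part has an open boundary, so its law dominates the upper one. It follows that $d_n\to0$.

For $l\le n$ we claim that

$$d_{2n}\le|\Lambda_l|\,d_n^2+O(e^{-cl}).\tag{3}$$

The processes in $\Lambda_{2n}$ differ somewhere in $\Lambda_l$ at time $n$ with probability at most $|\Lambda_l|d_n$. Given this, they differ at $0$ at time $2n$ with probability at most $d_n$. Otherwise they agree on $\Lambda_l$ with a stationary process running between them. From then on they lie between two processes in $\Lambda_l$ started from this stationary configuration, one with an open and one with a closed exterior. The laws of the latter stay between the two stationary laws in $\Lambda_l$. This proves (3).

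Put $\bar d_n=\max\{d_n,e^{-\sqrt n}\}$ and take $l$ to be a large constant times $\log(1/\bar d_n)$. Then (3) gives $\bar d_{2n}\le\bar d_n^{\sqrt2}$ for large $n$. Hence $d_n=O(e^{-c\sqrt n})$.

*Step 2: good cells.* Consider the stationary process with law $\phi_D$ at times $(-\infty,0]$. Divide space into $L\times L$ blocks and time into intervals of length $L$, obtaining cells. For each site $i$ of a cell, start the upper and lower processes in $\Lambda_L(i)$ one time interval earlier. The cell is *good* if, for each such $i$ and throughout the time interval of the cell:

- the two processes agree at $i$;
- in the lower one, $C_i\subset\Lambda_{L/4}(i)$.

Goodness depends only on the clocks and marks in the cell and the adjacent cells.

For a fixed site and time, a failure has probability $O(L^2d_{L/2}+e^{-cL})$, by comparison with the stationary process. With probability bounded below, a failure persists for a time $L^{-2}$. So a cell is bad with probability at most

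$$\pi_L=O\big(L^7e^{-c\sqrt L}\big),$$

and $m$ given cells are all bad with probability at most $\pi_L^{m/27}$.

For a set $S$ of cells ending at time $0$, let $\bar S$ consist of $S$ and the bad cells joined to it through adjacent bad cells. For large $L$ it is almost surely finite. On the event $\bar S=\gamma$, the closed clusters at time $0$ of the sites of $S$ are determined by the clocks and marks within two cells of $\gamma$.

To see this, note that the cells bordering $\gamma$ are good, so the process is known there. No closed cluster can cross one of them. The updates inside $\gamma$ can therefore be computed in chronological order. The event $\bar S=\gamma$ is determined by the same data.

*Step 3: expansion.* Take $\eta=L^{-2}$. For a cell $v$ ending at time $0$, let

$$\xi_v=\prod_i t(C_i)^{1/|C_i|}-1.$$

The product runs over the sites of its block which are closed at time $0$, and we use principal roots. Then

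$$\prod_Ct(C)=\sum_S\prod_{v\in S}\xi_v,\qquad|\xi_v|\le4,\qquad \mathbb E|\xi_v|^2=O_L(\|t\|^2).$$

On a good cell only finitely many cluster shapes occur, and each such $C$ has positive probability under $\phi_C$. So on good cells $|\xi_v|\le\varsigma$, where $\varsigma=O_L(\|t\|^2)$.

Split $\bar S$ into components, joining cells at distance at most four. Different components depend on independent data. Hence $\Xi_D(t)$ is a polymer partition function with weights

$$W(\gamma)=\sum_{S\ne\emptyset}\mathbb E\Big[\prod_{v\in S}\xi_v\,;\ \bar S=\gamma\Big].$$

Each cell of $\gamma$ is bad or carries a factor at most $\varsigma$. Separating one factor $\xi_v$ by the Cauchy–Schwarz inequality gives

$$|W(\gamma)|\le O_L(\|t\|)\,2^{|\gamma|}\big(\varsigma^2+16\pi_L^{1/27}\big)^{(|\gamma|-1)/2}.$$

Choose $L$ large and then $\|t\|$ small, so that the cluster expansion converges. Polymers more than two cells away from the complement of $D$ have weights independent of $D$. For translation-invariant $t$, these weights are invariant under block translations. Summing the clusters gives (a).

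For (b), add to $S$ the $m'=O(1+m/L)$ cells containing the given sites, and let $\gamma_0$ be their component. Separating $F$ by the Cauchy–Schwarz inequality bounds its weight by

$$\phi_D(|F|)^{1/2}\,4^{m'}2^{|\gamma_0|}\big(\varsigma^2+16\pi_L^{1/27}\big)^{(|\gamma_0|-m')/2}.$$

The other polymers contribute a ratio of partition functions, which is at most $e^{|\gamma_0|}$ in modulus and converges as $D\uparrow V$. The sum over $\gamma_0$ is at most $e^{O(m')}\phi_D(|F|)^{1/2}$, with an absolute constant. For large $L$ this proves (b). ∎

**Proposition.** *On $(K_c,\infty)$, the functions $M$ and $P$ are real analytic, and $M>P>0$.*

**Proof:** Take adjacent faces $j,j'$ and plus boundary conditions outside a box $D$. Given $\omega$, the expectation of $\sigma_j$ is $0$ if a closed circuit surrounds $j$, and $1$ otherwise. The expectation of $\sigma_j\sigma_{j'}$ is $0$ if a closed circuit surrounds $j$ or $j'$, and $1$ otherwise. Lemma 1 and local modifications give $M>P>0$.

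List the sites $i_0,i_1,\dots$ on a lattice ray from a common corner of the two faces. For either observable, let $E_l$ be the event that $i_l$ is the first site whose closed cluster contains such a circuit. This cluster also meets the opposite ray, so $\phi_D(E_l)=O(e^{-c_0l})$.

Take $t(C)=e^{-z|C|}$. By Lemma 2(b), the function $\sum_l\langle\mathbf 1_{E_l}\rangle_{D,t}$ is holomorphic and bounded near $z=0$, uniformly in $D$. For real $z$ it converges to $1-M$ or $1-P$ at the parameter $\lambda e^z$. Vitali's theorem completes the proof. ∎

## 6 Phases of games close to the parity game

**Proof of Theorem 2:** Fix $K_0>K_c$ and $\lambda=\sinh^22K_0$. For any game, summing over $\sigma_i$ gives a constant times $(1+4\lambda\chi_i)e^{U_i}$. Here $U_i$ depends on the six faces around $i$, and $U\to0$ uniformly as $(K,h_1,h_2)\to(K_0,0,0)$. We attach $\omega$ as before. Gibbs states of this extended model correspond bijectively to those of the game. Let $u_g$ be the value of $U_i$ at an open site of color $g$.

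*Step 1: contour weights.* A **domain** is a finite set with connected complement. Let $\mathbb E^g_D$ be the expectation for $U=0$ when the exterior of the domain $D$ is open with color $g$. Let $\mu^g_D$ be the corresponding state with $U$, and put

$$R^g(D)=\mathbb E^g_D\exp\sum_{i\in D}U_i.$$

For a hole $H$ of a closed cluster $C$, its **rim** consists of its sites adjacent to $C$. The rim is connected and open, so it has a color $g_H$. The rest of the hole is a domain $H^\circ$, and $\sum_H|\partial H^\circ|\le18|C|$. Define

$$t_g(C)=\mathbb E\Big[\exp\Big(\sum_{i\in C\cup\text{rims}}(U_i-u_g)\Big)\prod_H\frac{R^{g_H}(H^\circ)}{R^g(H^\circ)}\Big].$$

The average is over uniform colors $g_H$ and uniform spins on the faces with all corners in $C$. The color just outside $C$ is $g$. Conditioning on the outermost clusters and using induction, we get

$$R^g(D)=e^{u_g|D|}\,\Xi_D(t_g).\tag{4}$$

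The same computation shows that the outermost clusters have the same law under $\mu^g_D$ and under $\langle\cdot\rangle_{D,t_g}$.

Define $\tilde t_g\le t_g$ by replacing each ratio with its minimum with $e^{\eta|\partial H^\circ|/36}$. For small $U$ we have $\tilde t_g(C)\le e^{\eta|C|}$. For each $C$, $\tilde t_g(C)\to1$ as $U\to0$, so $\|\tilde t_g\|\to0$ by Lemma 1. Put

$$f_g=u_g+\psi(\tilde t_g),\qquad f=\max_gf_g.$$

Call $g$ **stable** if $f_g=f$.

Fix $\epsilon>0$, small enough in terms of $\eta$ and $\lambda$. For small $U$ we have $|U_i|,|f_g|\le\epsilon$. By Lemma 2(a), for all finite $D$,

$$\big|\log\big(e^{u_g|D|}\Xi_D(\tilde t_g)\big)-f_g|D|\big|\le\epsilon|\partial D|.\tag{5}$$

In particular $R^g(D)\ge e^{f_g|D|-\epsilon|\partial D|}$.

*Step 2: an upper bound.* Let $\tau$ be half the least positive value of $f-f_g$, or $\tau=\epsilon$ if all colors are stable. If the exterior color is unstable, let $N$ count the sites of $D$ lying in no hole with a rim of stable color. If it is stable, put $N=0$. We prove by induction on $|D|$ that

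$$\mathbb E_D^g\exp\Big(\sum_{i\in D}U_i+\tau N\Big)\le e^{f|D|+2\epsilon|\partial D|}.\tag{6}$$

Put $\Delta=f-f_g$. For clusters in $D$, the induction hypothesis and (5) bound each ratio in $t_g$ by

$$e^{\Delta|H^\circ|+3\epsilon|\partial H^\circ|}.$$

If $\Delta=0$, no truncation occurs, and (6) follows from (4) and (5).

Let $\Delta>0$. Call a closed cluster *large* if its diameter exceeds $l=\Delta^{-1/2}$. Holes of the other clusters satisfy $|H^\circ|\le l|\partial H^\circ|$, so their weights are not truncated. Condition on the union $\Gamma$ of the outermost large clusters. Let $D'$ be what remains of $D$ after removing $\Gamma$, its neighbors and its holes.

The law in $D'$ is $\phi_{D'}$ conditioned to have no large cluster. By the FKG inequality and Lemma 1, this condition has probability at least

$$\big(1-O(e^{-cl})\big)^{|D'|}\ge e^{-\Delta|D'|/4}.$$

Small clusters cannot surround large ones, so their holes can be resummed as in (4). By (5) and $\tau\le\Delta/2$, the sites of $D'$ contribute at most

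$$e^{(f-\Delta/4)|D'|+\epsilon|\partial D'|}.$$

Use $|\partial D'|\le|\partial D|+18|\Gamma|$ and the induction hypothesis in the holes of $\Gamma$. The left side of (6) is then at most

$$e^{f|D|+\epsilon|\partial D|}\ \phi_D\big(e^{-\Delta|D'|/4+O(\epsilon)|\Gamma|}\big).\tag{7}$$

To bound the last factor, let $t^*(C)=e^{\eta|C|}$ for large $C$ and $t^*(C)=1$ otherwise. Then $\|t^*\|=O(e^{-cl})$. So $0\le\psi(t^*)\le\Delta/4$, and the error in Lemma 2(a) is at most $\epsilon|\partial D|$. Apply that lemma to both sides of

$$\Xi_D(t^*)=\phi_D\Big(e^{\eta|\Gamma|}\prod_{H\text{ hole of }\Gamma}\Xi_{H^\circ}(t^*)\Big).$$

We obtain

$$\phi_D\big(e^{-\psi(t^*)|D'|+(\eta-O(\epsilon))|\Gamma|}\big)\le e^{\epsilon|\partial D|}.$$

Together with (7), this proves (6). In particular $t_g=\tilde t_g$ for stable $g$.

*Step 3: stable colors give Gibbs states.* Let $g$ be stable. By Lemmas 1 and 2(b), an outermost cluster of diameter above $l$ meets or surrounds a given site with $\mu^g_D$-probability $O(e^{-cl})$. Given the outermost clusters, the law on and inside them does not depend on $D$. Hence Lemma 2(b) shows that $\mu_D^g$ converges along any exhaustion by domains. The limit $\mu^g$ is a Gibbs state invariant under translations of $V$.

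With probability $1-O(e^{-cn})$, uniformly in small $U$, an open circuit of color $g$ in $\Lambda_{2n}$ surrounds $\Lambda_n$. This property passes to limits as $U\to0$. Since such circuits decouple, $\mu^g$ tends to the parity-game state of color $g$, which is $\mu^+$ or one of its flips. For small $U$ the states $\mu^g$ are therefore affinely independent.

*Step 4: there are no other phases.* Let $\mu$ be a periodic Gibbs state. Take its configuration on $\Lambda_n$, with the adjoining faces, and surround it by two layers of closed sites. Let $N$ count the sites of $\Lambda_n$ lying in no hole with a rim of stable color.

Fix a stable $g$ and put $D=\Lambda_{n+2}$. Up to factors $e^{O(n)}$, the law on $\Lambda_n$ is that of $\mu^g_D$ restricted to the event that the two layers are closed. Let $C$ be the closed cluster containing them. We apply (6) in its holes and the lower bound on $R^g(D)$. This gives

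$$\mu(e^{\tau N})\le e^{O(n)}\,\phi_D\big(e^{O(\epsilon)|C|};\text{ the layers are closed}\big)\le e^{O(n)}.$$

The last inequality is Lemma 2(a) for $t^*$ with $l=n$. Hence $\mu(N)=O(n)$.

Consider the outermost holes with stable rims. They are separated by sites counted in $N$. So for fixed $m$, all but an expected $O(n)$ sites $i\in\Lambda_n$ have $\Lambda_m(i)$ inside one of the sets $H^\circ$. Given these holes and their colors, the law in $H^\circ$ is $\mu^{g_H}_{H^\circ}$. Average over the translations of $V$ preserving $\mu$, let $n\to\infty$, and then let $m\to\infty$. We find that $\mu$ is a mixture of the stable $\mu^g$.

These states are therefore exactly the phases. We say that $\mu^{++}$ has type $A$ and the others have type $ABB$. Translations of $\mathbb T$ map phases to phases and permute the flips of $\mu^+$. So the three phases of type $ABB$ are present or absent together.

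*Step 5: the threshold.* Let $e(\mu)\in\mathbb R^2$ consist of the densities of $AAA$ and $BBB$ triangles. Periodic Gibbs states are tangent to the convex pressure. So for states $\mu,\mu'$ with the same $K$ and with fields $h,h'$,

$$(h'-h)\cdot\big(e(\mu')-e(\mu)\big)\ge0.\tag{8}$$

Expanding the two indicators in spins gives, for the parity game,

$$e(\mu^+)-e(\text{flip})=\tfrac12\,(M+P,\ P-M).\tag{9}$$

Near $(K_0,0,0)$, type $A$ thus has a uniformly larger $AAA$ density than type $ABB$. Fix $K$ and $h_2$. By (8), if type $A$ is present at $h_1$, then type $ABB$ is absent at every larger value in this neighborhood. The parameter set where a given type is present is closed, because limits of Gibbs states are Gibbs states and the densities are separated.

By symmetry, both types are present when $h=0$. Hence at $K=K_0$, $h_2=0$, only type $A$ is present for small $h_1>0$ and only type $ABB$ for small $h_1<0$. At two fixed such values of $h_1$, this persists for nearby $K$ and $h_2$. Between them there is therefore exactly one value $h_*(K,h_2)$ where both types are present. It is continuous by closedness, and $h_*(K,0)=0$. This proves (i)–(iii) near $K_0$.

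Finally, apply (8) at $h=0$ and $h'=(h_*,h_2)$ to phases of different types, in both orders. By Step 3 and (9),

$$h_*(M+P)-h_2(M-P)=o(|h_*|+|h_2|)$$

as $(K,h_2)\to(K_0,0)$. Since $K_0$ was arbitrary, compactness of $I$ completes the proof. ∎

## 7 Exact frequencies in the parity game

We first prove (2) at very low noise and then extend it by the Proposition.

**Rhombus weights.** Let $x,y>0$ be small and $q=x^2y^2$. Define

$$\theta(z;Q)=\prod_{n\ge0}(1-Q^nz)(1-Q^{n+1}/z),\qquad J(s)=\frac{\theta(s^2;q^2)}{\theta(qs^2;q^2)},$$

$$\alpha(s)=s\,\frac{J(x/s)}{J(x)},\qquad\delta(s)=y\,J(s)J(x/s).$$

The weights $\alpha(s)$, $\alpha(x/s)$, $\delta(s)$ are holomorphic in $(s,x/s,y)$ near the origin and vanish there.

A **patch** is a disc glued from rhombi, with spins on the vertices and plus spins on the boundary. Each rhombus carries a parameter $s$ at two opposite corners and $x/s$ at the other two. Its weight is:

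- $1$ if the spins agree along both diagonals;
- $\alpha(s)$ if only the two $s$-corners disagree;
- $\alpha(x/s)$ if only the other two corners disagree;
- $\delta(s)$ if both pairs disagree.

These are Baxter's eight-vertex weights with nome $q$. They satisfy the **star–triangle relation** [10, Chapters 10 and 11]. Suppose that three rhombi surround a vertex, and that their parameters at it have product $x^2$. The hexagon they form has a second tiling, with each rhombus moved to the opposite side. After summation over the central spin, both tilings give the same function of the six outer spins. By repetition, the same holds for a hexagon made of three parallelogram blocks of rhombi.

**Locality.** Fix a small $\epsilon_0$. Assume $y<\epsilon_0$ and $x<\epsilon_0^3/8$, and take all parameters in the annulus

$$\mathcal A=\{s\in\mathbb C:\ x/\epsilon_0<|s|<\epsilon_0\}.$$

The patches to which we apply the cluster expansion have a marked vertex $o$. All other vertices have bounded degree. A closed path around $o$ which reaches distance $d$ has length at least a fixed multiple of $d$.

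Mark the diagonals whose ends disagree. The possible markings are characterized by one condition at each vertex: an even number of its rhombi have the diagonal opposite to it marked. The condition at $o$ follows from the others. Group the rhombi with marked diagonals into polymers, connecting them through vertices other than $o$. This gives a polymer model with small weights.

The spin $\sigma_o$ is a product of signs of polymers. A polymer with sign $-1$ surrounds $o$ and meets a fixed shortest path of diagonals from $o$ to the boundary. The cluster expansion therefore gives three facts:

- $\langle\sigma_o\rangle$ is holomorphic in the weights;
- $|\log\langle\sigma_o\rangle|\le\frac12$;
- two patches which agree within distance $N$ of $o$ give values differing by $O(e^{-cN})$.

The same holds for $\langle\sigma_o\sigma_{o'}\rangle$, where $o'$ is a neighbor of $o$. We use these limits for infinite tilings.

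Suppose that two long blocks meet along a side starting at $o$, with parameters $s,s'$ at $o$, and that $ss'\in\mathcal A$. Glue a third block at the far end of that side, with parameter $ss'$ there. After the star–triangle moves, a single block with parameter $ss'$ lies at $o$. By locality, this **merging** does not change limiting expectations.

**The parity game as a tiling.** Erase the edges between $\mathbb T_0$ and $\mathbb T_2$. This leaves a lozenge tiling with acute corners on $\mathbb T_1$. Multiply each spin on $\mathbb T_0$ by the majority of its three neighbors in $\mathbb T_1$. This is a bijection. It preserves plus boundary conditions whenever all neighbors of the free $\mathbb T_1$-spins are free. Up to a constant, a lozenge now has weight $e^{-2K}$ if its acute corners disagree, $e^{-4K}$ if only its obtuse corners disagree, and $1$ otherwise.

Take $x=r^3$ and $y=r$, so that $q=r^8$, and put the parameter $r$ at acute corners. The identity $\theta(z;Q)=\theta(Q/z;Q)$ gives $J(r^2)=J(r)J(r^3)=1$. Hence

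$$\alpha(r)=\delta(r)=rJ(r),\qquad\alpha(r^2)=\alpha(r)^2.$$

These are the required weights if

$$e^{-2K}=rJ(r)=p^{1/2}\,\frac{\theta(p;p^8)}{\theta(p^3;p^8)},\qquad p=r^2.$$

The right side is the Ramanujan–Göllnitz–Gordon function $v(p)$. Ramanujan's identity [24] says that $\frac12(1/v-v)$ is the right side of (1). That expression is $k^{-1/2}$, where $k$ is the elliptic modulus with nome $p^2$. So (1) defines an analytic bijection from $(0,1)$ onto $(K_c,\infty)$.

**Lemma 3.** *For small $r$, in every lozenge tiling of the plane with these weights, every spin has expectation $M$ and every product of neighboring spins has expectation $P$.*

**Proof:** This holds in the tiling above for $o\in\mathbb T_1$ and a neighbor $o'\in\mathbb T_2$. That tiling is the projected boundary of the set $\mathcal D$ of unit cubes of $\mathbb Z^3$ whose centers have negative coordinate sum. Any other tiling is the projected boundary of a set of cubes $\mathcal D'$ closed downward in the coordinate order. We can place it so that a chosen vertex and edge lift to $o$ and $oo'$.

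Take a large box around $o$. Add to $\mathcal D$ all cubes lying weakly below a cube of $\mathcal D'$ in the box. Remove all cubes lying weakly above a cube of the box which is not in $\mathcal D'$. The result is closed downward, agrees with $\mathcal D'$ in the box, and differs from $\mathcal D$ in finitely many cubes.

These cubes can be changed one at a time by star–triangle moves. The vertices $o,o'$ lie on both surfaces and hence on all intermediate ones, so their spins are never summed in a move. Locality completes the proof. ∎

**Lemma 4.** *For small $r$, $M=\Theta(p^3)/\Theta(p^6)$.*

**Proof:** Return to general $x,y$. Glue $k\ge4$ blocks of size $N\times N$ cyclically around $o$, with parameters $s_1,\dots,s_k$ at $o$. We call them sectors. Let $m_k(s_1,\dots,s_k)$ be the limit of $\langle\sigma_o\rangle$ as $N\to\infty$.

By merging, any two consecutive arguments can be replaced by their product. Comparing Laurent coefficients on $|s_i|=\epsilon_0/2$, we find

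$$m_k=\sum_nF_n\,(s_1\cdots s_k)^n,$$

where $F_n=F_n(x,y)$ does not depend on $k$. Since $|m_k|\le2$ for all $k$, we have $F_n=0$ for $n<0$.

We claim that the $F_n$ are integers. Take all $s_i$ equal to some $s>0$. Let $T$ be the partition function of one sector, viewed as a matrix indexed by the spins on its two sides from $o$. It is nonnegative and symmetric, and it commutes with the diagonal matrix $S$ of the spin $\sigma_o$. We have

$$\langle\sigma_o\rangle=\mathrm{Tr}\,ST^k/\,\mathrm{Tr}\,T^k.$$

Compare the cluster expansions of $\log\mathrm{Tr}\,T^8$ and $2\log\mathrm{Tr}\,T^4$. Clusters meeting at most three sectors cancel. Any other cluster crosses a sector, so its size is at least a multiple of its distance from $o$. The difference is therefore $O(\epsilon_0)$, uniformly in $N$.

Normalize the eigenvalues of $T$ so that $1=\lambda_0\ge|\lambda_1|\ge\cdots$. Then

$$\sum_j\lambda_j^4\le\frac{\big(\sum_j\lambda_j^4\big)^2}{\sum_j\lambda_j^8}\le\frac32 .$$

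In particular $|\lambda_j|\le(2j)^{-1/4}$ for $j\ge1$. Choose a subsequence of $N$ along which every $\lambda_j$ converges, together with the corresponding eigenvalue $\varepsilon_j=\pm1$ of $S$. For even $k\ge6$, dominated convergence gives

$$\sum_{n\ge0}F_n\,(s^n)^k=\frac{\varepsilon_0+\sum_{j\ge1}\varepsilon_j|\lambda_j|^k}{1+\sum_{j\ge1}|\lambda_j|^k}.$$

Expand the denominator in a geometric series. The right side becomes an absolutely convergent sum $\sum_z n_zz^k$ with integer coefficients, over numbers $z\in(0,1]$ accumulating only at $0$. The coefficients of such a sum are determined by its values for large even $k$, as one sees by removing the largest $z$ repeatedly. This proves the claim.

Each $F_n$ is continuous in $(x,y)$ up to $(0,0)$, so it can be computed there. At $x=y=0$ we have $\alpha(s)=s$, and the other two nontrivial weights vanish. The spin at position $(i,j)$ of any sector is then a function $\sigma_n$ of $n=i+j$. The variables $\sigma_n\sigma_{n+2}$ are independent, and the value $-1$ has weight $z^{n+1}$, where $z=s_1\cdots s_k$. Since $\sigma_o$ is their product over even $n$,

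$$\sum_nF_nz^n=\prod_{n\text{ even}}\frac{1-z^{n+1}}{1+z^{n+1}}=\frac{\Theta(z)}{\Theta(z^2)}.$$

For $x=r^3$ and $y=r$, six sectors with parameter $r$ form a lozenge tiling. Lemma 3 with $z=r^6=p^3$ gives the result. ∎

**Lemma 5.** *For small $r$, $P=\Theta(p^3)^2/\Theta(p^4)^2$.*

**Proof:** Start from these six sectors and let $0\le j\le6$. Split the center into adjacent vertices $o,o'$, so that $j$ consecutive sectors meet at $o$ and the others at $o'$. Fill the two cuts with rows of rhombi starting at the edge $oo'$, with parameters $s,s'$ at $o$. For $j=0$ or $6$ the rows are glued to each other along one side. Let $G_j(s,s')$ be the limit of $\langle\sigma_o\sigma_{o'}\rangle$.

Merging a row with the adjacent sector moves that sector to $o'$. So for $j\ge1$ and $|s|=|s'|=r$,

$$G_j(s,s')=G_{j-1}(sr,s')=G_{j-1}(s,s'r).$$

Comparison of Laurent coefficients shows that

$$\log G_j(s,s')=\Phi(ss'r^{j-6})$$

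for a single series $\Phi(\zeta)=\sum_n\Phi_n\zeta^n$, convergent for $r^4\le|\zeta|\le r^{-4}$. We derive three relations for it.

First, exchanging $o$ and $o'$ gives $G_j(s,s')=G_{6-j}(x/s,x/s')$. Thus $\Phi(1/\zeta)=\Phi(\zeta)$.

Second, replacing $s$ by $-s$ multiplies the weight of each rhombus of that row by the product of its four spins. The product over the row is $\sigma_o\sigma_{o'}$. Hence $G_j(-s,s')=1/G_j(s,s')$, and $\Phi$ is odd.

Third, take $j=0$, $|s|=|s'|=r^2$ and $t=x^2/(ss')$. Slit the edge $oo'$ and insert a rhombus with corners $o,o',o'',o'$ and parameter $t$ at $o$. Glue its two edges $o'o''$ together. Summation over the new spin gives, in the limit,

$$\langle\sigma_{o''}\sigma_{o'}\rangle=\frac{1-\alpha(t)}{1+\alpha(t)}\,G_0(s,s').$$

The vertex $o$ now has three corners with product $x^2$. Star–triangle moves push the new rhombus along the common side of the rows to their far end. They leave two rows with parameters $x/s'$ and $x/s$ at $o''$. So the left side equals $G_0(x/s',x/s)$. Writing $t=x/z$ with $|z|=r$, we obtain

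$$\Phi(xz)-\Phi(x/z)=\log\frac{1-\alpha(x/z)}{1+\alpha(x/z)}.\tag{10}$$

Now $\alpha(x/z)=E(z)/E(x)$, where $E(z)=J(z)/z$. This function satisfies $E(qz)=E(z)$ and $E(-z)=E(1/z)=-E(z)$. It has two poles modulo multiplication by $q$, and $E(1)=0$. Comparing zeros, poles and values at $z=1$, we see that the fraction in (10) equals

$$\frac{\theta(x/z;q)\,\theta(-xz;q)}{\theta(-x/z;q)\,\theta(xz;q)}=\exp\sum_{n\ge1\text{ odd}}\frac{2(x^n-q^nx^{-n})(z^n-z^{-n})}{n(1-q^n)}.$$

The left side of (10) is $\sum_{n\ge1}\Phi_n(x^n-x^{-n})(z^n-z^{-n})$. Therefore, for odd $n>0$,

$$\Phi_n=-\frac2n\Big(\frac{x^{2n}}{1-x^{2n}}-\frac{q^n}{1-q^n}\Big).$$

Since $\log\Theta(z)=-2\sum_{n\text{ odd}}z^n/(n(1-z^n))$, we get

$$\Phi(1)=2\log\Theta(x^2)-2\log\Theta(q).$$

For $j=4$ and $s=s'=r$, our construction is a lozenge tiling. By Lemma 3, $P=e^{\Phi(1)}$. It remains to recall that $x^2=p^3$ and $q=p^4$. ∎

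**Proof of Theorem 3:** Lemmas 4 and 5 give (2) for small $p$. By the Proposition both sides are analytic, so (2) holds for all $K>K_c$.

Let $\Psi(w)=\sum_{n\ge0}w^{n(n+1)/2}$. Jacobi's imaginary transformation reads

$$\Theta(e^{-u})=2\sqrt{\pi/u}\ e^{-\pi^2/4u}\,\Psi(e^{-2\pi^2/u}).$$

With $w=\exp\big(\pi^2/(6\log p)\big)$ it gives

$$M=\sqrt2\,w^{1/4}\,\frac{\Psi(w^4)}{\Psi(w^2)},\qquad\frac MP=\frac3{2\sqrt2}\cdot\frac{\Psi(w^3)^2}{\Psi(w^2)\Psi(w^4)}.$$

By the Cauchy–Schwarz inequality, the last fraction is less than $1$. It tends to $1$ as $K\downarrow K_c$, that is as $w\to0$. Hence $\kappa$ stays below

$$\frac{3-2\sqrt2}{3+2\sqrt2}=17-12\sqrt2$$

and approaches this number. Positivity of $\kappa$ is in the Proposition, and $\kappa\to0$ as $p\to0$ by (2).

We also see that $M\to0$ as $K\downarrow K_c$. By the Griffiths inequalities, $M=0$ for $K\le K_c$. For such $K$, the $\phi_D$-probability that a given site is joined by an open path to the exterior of a growing box $D$ tends to zero.

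Under any boundary spins, the law of $\omega$ in $D$ is $\phi_D$ conditioned on the decreasing event that opposite boundary spins are not linked. So with probability tending to one, a closed circuit surrounds any fixed box. Inside the outermost such circuit, the spins have a Gibbs law with free boundary conditions. By the Griffiths inequalities, these laws have a common limit as the region grows. The Gibbs state is therefore unique. ∎

## 8 Summary

We studied the competition between homogeneous and periodic Nash configurations of three-player games at a fixed noise level. When potential and excitations favor the same configuration, it is locally the more frequent one in every periodic Gibbs state, whatever the noise. For games close to the parity game and any noise level below the critical one, we found all periodic phases. To first order in the distance from that game, $X^A$ is selected when

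$$a-b>\kappa\,(b+c).$$

The coefficient $\kappa$ is an explicit function of the noise. It vanishes in the zero-noise limit, where the rule reduces to stochastic stability, and tends to $17-12\sqrt2$ at the critical noise.

Theorem 1 compares frequencies but does not count phases. The neighborhood in Theorem 2 is not claimed to be uniform up to the critical noise, and nonperiodic Gibbs states are not classified. The number of phases at moderate noise for games far from the parity game is not settled here.
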